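# Exclusion without exclusivity: content provision with many platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

With two platforms, licensing a title to one platform is the same as withholding it from one. We separate the two by extending the bargaining model of Yoon (2025) to many platforms and providers, with additive content values and one-for-one replacement of a platform that fails to agree. Under Hotelling competition and a bound on content value, no provider withholds its title from more than one platform. Under logit competition with a covered market and no advertising, such single exclusions can tip the market. Take $m\ge3$ platforms and $n\to\infty$ equal titles of total value $V=o(n)$, in units of horizontal differentiation. One platform serves almost all consumers in every pure equilibrium once $V$ exceeds $(m-2)\log n$. Yet exclusive contracts become possible only at $\sqrt{(m-1)n}$, and inevitable only at $(m-1)\sqrt n$. All three thresholds are asymptotically sharp. We impose no break-even constraint on platforms; in the logit model it holds when the providers' bargaining weight is at most $1/(2V)$.

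## 1. Introduction

Content is kept from distributors in two ways. A film or a sports package may be sold to a single service. Or a channel may be dark on a single distributor while all of its rivals carry it. The first arrangement is an exclusive contract, and we call the second a *single exclusion*. They affect subscribers differently, and a rule against the first does not reach the second.

Models with two platforms cannot tell these arrangements apart. Yoon (2025) studies two content providers who bargain with two Hotelling platforms. Without advertising revenue, vertically independent providers sign exclusive contracts with the same platform. A provider gains from exclusivity because it can threaten to take its content to the other platform. This threat needs someone to be left out, but it does not need everyone else to be left out.

We therefore ask which feature of the contract survives when there are more platforms: that one platform gets the content, or that one does not. We keep Yoon's bargaining rule and allow $m$ platforms and $n$ independent providers, each with one title. Title values are additive, a licensee that fails to agree is replaced by one excluded platform, and we study pure equilibria.

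We begin with Hotelling competition. Under a bound on content value that reduces to Yoon's when $m=2$, a provider never excludes more than one platform, whatever its bargaining power and advertising revenue. For equal titles we find all equilibria. Yoon's contractual regimes reappear, with single exclusions in place of exclusive contracts and with the pivotal bargaining weight $1/2$ replaced by $1-1/m$.

Our main results concern large catalogs of small titles. Here we use logit demand, under which no platform exits, and we assume a covered market and no advertising. Providers withhold content from a weak platform until its market share is of the order of one title's value, and then have to pick another. Hence the market tips to one platform in *every* equilibrium once the value of $n$ equal titles passes $(m-2)\log n$. Exclusive contracts need a catalog value of order $\sqrt n$. In between, one platform serves almost all consumers although every title is available on $m-1$ platforms. We find the sharp constant in each threshold. In this intermediate range, a monopolist selling the same catalog as a bundle would sell it exclusively, so upstream competition removes exclusivity. As in Yoon's general analysis, fees are not capped by platform profits; Section 5-3 discusses this limitation.

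Several lines of work are related. Armstrong (1999), Stennek (2014), Weeds (2016), and D'Annunzio (2017) study exclusive content with two platforms. The threat of replacement is due to Ho and Lee (2019), Ghili (2022), and Liebman (2022), and Yuan (2025) estimates a bargaining model of exclusive streaming contracts. Ramezzana (2017), Nocke and Rey (2018), and Rey and Vergé (2019) endogenize supply networks under other contracting rules.

The idea that a *single* seller may want to leave out just one buyer is known. In the license auctions of Katz and Shapiro (1986), a firm that does not buy is replaced by a rival. Sen and Tauman (2007) find that an innovator using fees and royalties licenses a non-drastic innovation to all firms but at most one. Abreu and Manea (2024) show, without externalities among buyers, that an optimal exclusion commitment leaves out one buyer. Doganoglu and Inceoglu (2010) derive the number of licenses sold by one innovator under logit demand. The idea that competition for an input favors the allocation with the highest industry profit goes back to Gilbert and Newbery (1982). Our contribution is to determine how the exclusions of many competing sellers add up: when they force concentration, and when they turn into exclusive contracts.

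Section 2 sets up the model. Sections 3 and 4 treat Hotelling and logit competition. Section 5 compares market structures, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Content provision to many platforms

### 2-1. Bargaining and replacement

The set of platforms is $M=\{1,\dots,m\}$, with $m\ge2$. Provider $i=1,\dots,n$ owns a title worth $a_i>0$ to every consumer. Let
$$V=\sum_i a_i,\qquad \bar a=\max_i a_i,\qquad \underline a=\min_i a_i .$$
The providers simultaneously choose nonempty sets of licensees $T_i\subseteq M$. Lump-sum fees are then negotiated, and finally the platforms set subscription prices. Costs are zero, and each of a unit mass of consumers joins one platform.

We normalize the common value of basic content to zero, so platform $j$ has quality $v_j=\sum_{i:\,j\in T_i}a_i$. Its market share is $q_j(v)$ and its profit before fees is $\pi_j(v)$. Let $\Pi=\sum_j\pi_j$ and $\partial_k=\partial/\partial v_k$.

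Fix the choices of all providers but one, and regard these quantities as functions of that provider's set $T$. We write $T+k$ and $T-k$ for adding and deleting a platform. An exclusive contract is a set $\{j\}$, and a single exclusion is a set $M-k$. The provider earns advertising revenue $R(T)=r\sum_{j\in T}q_j(T)$, where $r\ge0$.

Let $T^j$ be the set of licensees if the negotiation with $j\in T$ fails. If $T=M$, then $T^j=M-j$. Otherwise $T^j=T-j+l(j)$, where $l(j)\notin T$ is a replacement named in advance by the provider. With bargaining weight $\lambda\in(0,1]$ for the provider, the Nash bargaining fee is
$$\lambda\big[\pi_j(T)-\pi_j(T^j)\big]-(1-\lambda)\big[R(T)-R(T^j)\big].\tag{1}$$
The payoff $U(T)$ is $R(T)$ plus the fees, with replacements chosen to maximize it. An *equilibrium* is a pure Nash equilibrium of the game among providers.

When $m=n=2$, this is the rule in Section 2 of Yoon (2025). As there, the disagreement payoff does not count a fee from the replacement. This convention is immaterial when $\lambda=1$.

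### 2-2. A preliminary analysis

If $T$ excludes at most one platform, then $T^j=M-j$ for every $j\in T$. If $T=M-k$, expression (1) with $j=k$ and $T^k=M-k$ is zero. We may thus sum (1) over all of $M$, which gives the following.

**Lemma 1.** *For $T\in\{M,M-1,\dots,M-m\}$,*
$$U(T)=\lambda\,\Pi(T)+\big[1-m(1-\lambda)\big]R(T)+C,$$
*where $C=\sum_{j\in M}[(1-\lambda)R(M-j)-\lambda\pi_j(M-j)]$ does not depend on $T$.*

When $r=0$, the function $\lambda\Pi$ is therefore a potential (Monderer and Shapley, 1996) for the game restricted to these strategies. The difficulty lies in the strategies that exclude more platforms. A first bound needs no particular demand system.

**Proposition 1.** *Fix $\lambda$, $r$ and $\bar V$. Suppose that on $[0,\bar V]^m$ the shares are continuous and positive, the profits are continuously differentiable, and $\partial_j\pi_j>\partial_l\pi_j$ for $l\ne j$. If $V\le\bar V$, every best response of a provider with a sufficiently small title has $|T|\ge m/2$. In particular, it is not exclusive when $m\ge3$.*

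*Proof.* For a title of value $a\to0$, a set $T\neq M$, and given replacements, the payoff is
$$\lambda a\Big[\sum_{j\in T}(\partial_j\pi_j-\partial_{l(j)}\pi_j)+o(1)\Big]+r\Big[\sum_{j\in T}\big(\lambda q_j+(1-\lambda)q_{l(j)}\big)+o(1)\Big].$$
All terms are evaluated at the qualities without the title. By compactness, the errors are uniform and the summands are bounded away from zero. If $|T|<m/2$, some excluded platform is nobody's replacement. Licensing it, with another excluded platform as its replacement, adds a term to each sum. ∎

## 3. Hotelling platforms

### 3-1. The downstream market

Given prices $p_j$, let the shares maximize
$$\sum_j(v_j-p_j)q_j-\frac{(m-1)t}{2}\sum_jq_j^2$$
over the unit simplex. For $m=2$ this is Hotelling demand with transport cost $t$. For larger $m$ it agrees with the covered spokes model (Chen and Riordan, 2007) whenever all indifferent consumers are interior.

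Put $\kappa=m/(2m-1)$ and $\mu=1-1/m$, and let $\bar v$ be average quality. When all shares are positive, $\partial q_j/\partial p_j=-1/(mt)$, and the first-order conditions give
$$p_j=t+\kappa(v_j-\bar v),\qquad q_j=\frac{p_j}{mt},\qquad \pi_j=\frac{p_j^2}{mt}.\tag{2}$$
In this section we assume
$$(m-1)V+\tfrac12\max\{m-4,0\}\,\bar a<(2m-1)t.\tag{3}$$
Then every price in (2) is at least $\delta\equiv t-\kappa\mu V>0$. Each demand is concave in own price where it is positive, so (2) is a price equilibrium. It is the only one with all platforms active, and it is the one we use. For $m\le4$, condition (3) says only that $\delta>0$. For $m=2$ it is Yoon's condition $V<3t$.

### 3-2. The upstream market

Consider a provider with a title of value $a$. Let $s=\kappa a$, and let $b_j$ be the price of platform $j$ when nobody carries the title. Note that $b_j\ge t-\kappa\mu(V-a)=\delta+\mu s$.

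If $|T|=\tau<m$, licensee $j$ charges $b_j+s-s\tau/m$. Replacing it leaves $\bar v$ unchanged, so its price falls by $s$ and the replacement's price rises by $s$. Hence
$$mt\,U(T)=\lambda s\sum_{j\in T}\Big(2b_j+s-\frac{2s\tau}{m}\Big)+r\Big[\sum_{j\in T}\big(\lambda b_j+(1-\lambda)b_l\big)+\frac{s\tau(m-\tau)}{m}\Big],$$
where $l$, an optimal replacement for every licensee, has the highest $b_l$ among excluded platforms.

Suppose $\tau\le m-2$, and add an excluded platform $k\ne l$. Then $mt\,U$ changes by
$$\lambda s\Big[2b_k+s-\frac{2s(2\tau+1)}m\Big]+r\Big[\lambda b_k+(1-\lambda)b_l+\frac{s(m-2\tau-1)}m\Big].$$
Since $2\tau+1\le2m-3$, the first bracket is at least $2\delta-(m-4)s/m$ and the second is at least $\delta+2s/m$. Both are positive by (3). We have proved:

**Theorem 1.** *Under Hotelling competition and (3), for all $\lambda\in(0,1]$ and $r\ge0$, every best response excludes at most one platform.*

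The result does not depend on the provider's freedom to name replacements. Any other rule for selecting one replacement weakly lowers the payoffs of the sets that the theorem rules out, and leaves the other payoffs unchanged.

Now let all titles have the same value. By Lemma 1 and (2),
$$mt\,[U(M-k)-U(M)]=\Gamma(b_k),$$
where
$$\Gamma(b)=\lambda s\,[2(t-b)+\mu s]+r(m-1-m\lambda)(b-\mu s).$$
The affine function $\Gamma$ is strictly increasing if $\lambda<\tilde\lambda$ and strictly decreasing if $\lambda>\tilde\lambda$, where
$$\tilde\lambda=\frac{(m-1)r}{mr+2s}.$$
If $c-1$ other providers exclude $k$ and the rest choose $M$, then $b_k=t-(c-1)\mu s$. In that case $\Gamma(b_k)$ has the sign of $\lambda_c-\lambda$, where
$$\lambda_c=\frac{(m-1)r(t-c\mu s)}{mr(t-c\mu s)-(2c-1)\mu s^2},$$
and $\lambda_c=\infty$ if the denominator is not positive. We have $\tilde\lambda<1-1/m<\lambda_1\le\lambda_n$.

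**Proposition 2.** *Assume Hotelling competition, (3), and $n\ge2$ equal titles.*

*(i) If $\lambda<\tilde\lambda$, the equilibria are the profiles of single exclusions in which the numbers of titles withheld from any two platforms differ by at most one.*

*(ii) If $\lambda>\tilde\lambda$, a profile in which all providers exclude the same single platform is an equilibrium if and only if $\lambda\le\lambda_n$. The profile in which all choose $M$ is an equilibrium if and only if $\lambda\ge\lambda_1$. There are no other equilibria.*

*Proof.* In case (i), $\Gamma$ is increasing, $\Gamma(t)>0$, and $\max_jb_j\ge t$. The best responses are thus to exclude a platform that the other providers exclude least often, which gives the claim.

In case (ii), a provider that excludes a platform must pick one that the others exclude most often. If two platforms were excluded, a provider excluding the less often excluded one (either one, if tied) would switch. Suppose next that $c$ providers exclude the same platform, with $0<c<n$. Their choice requires $\Gamma(t-(c-1)\mu s)\ge0$. Then $\Gamma(t-c\mu s)>0$, so another provider would join them. The cases $c=n$ and $c=0$ give the stated conditions. ∎

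For $m=n=2$, the cutoffs $\tilde\lambda,\lambda_1,\lambda_2$ are Yoon's $\tilde\lambda,\bar\lambda,\hat\lambda$ for independent content ($\alpha=\beta$). His classification thus extends to many platforms as a classification of single exclusions.

## 4. Logit platforms and large catalogs

Condition (3) keeps the catalog too small to displace even one platform. To see how exclusions accumulate, we now use a demand system that allows any $V$.

From here on $m\ge3$ and $r=0$. The weight $\lambda$ then multiplies all provider payoffs and does not affect the equilibria, so we compute payoffs with $\lambda=1$.

### 4-1. The downstream market

Measure values in units of the differentiation parameter, and let
$$q_j=e^{v_j-p_j-h},\qquad h=\log\sum_ke^{v_k-p_k}.$$
Up to a constant, $h$ is consumer surplus. We use the standard aggregative description of logit pricing (see Nocke and Schutz, 2018).

Profit is log-concave in own price, so price equilibrium is characterized by $p_j(1-q_j)=1$. Equivalently,
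$$p_j=1+\pi_j,\qquad q_j=\frac{\pi_j}{1+\pi_j},\qquad v_j-h=G(\pi_j),\tag{4}$$
where $G(x)=1+x+\log\frac{x}{1+x}$. As $G$ increases from $-\infty$ to $\infty$, the condition $\sum_jq_j=1$ determines $h$ uniquely. Prices and shares are ordered like qualities. We measure concentration by the highest price,
$$P=\max_jp_j=\frac1{1-\max_jq_j}.$$

Define
$$f(x)=\frac1{G'(x)}=\frac{x(1+x)}{1+x+x^2},\qquad d(x)=\frac{f(x)}{(1+x)^2},$$
and put $f_j=f(\pi_j)$, $d_j=d(\pi_j)$, $D=\sum_jd_j$, and $\omega_j=d_j/D$. Differentiating (4) and $\sum_jq_j=1$ gives
$$\partial_kh=\omega_k,\qquad \partial_k\pi_j=f_j(\mathbf 1_{j=k}-\omega_k).\tag{5}$$
The gain in industry profit from weakening platform $k$ is therefore
$$g_k\equiv-\partial_k\Pi=d_k(\Lambda-p_k^2),\qquad \Lambda=\sum_j\omega_jp_j^2,\tag{6}$$
and $\sum_kg_k=0$.

### 4-2. The upstream market

By (6), $g_k>0$ when $k$ is strictly the weakest platform, and $g_k<0$ when it is strictly the strongest. Withholding a title from a weakest platform thus raises $\Pi$, and so does restoring a title to a strongest one. Lemma 1 yields:

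**Lemma 2.** *The set $M$ is never a best response. In an equilibrium consisting of single exclusions, a platform of highest quality carries every title.*

By (5), the fee of licensee $j$ with replacement $l$, for a title of value $a$, is $a$ times the average of
$$\varphi_{jl}=f_j(1-\omega_j+\omega_l)\tag{7}$$
over the segment joining the quality vectors of $T-j+l$ and $T$. An additional licensee $k$ brings a fee of order $af_k$ and changes the other fees by $O(a^2\omega_k)$. The comparison turns on the product $aP$. Appendix A makes this precise and proves the next two results.

**Lemma 3.** *There is $c_0>0$, depending only on $m$, such that at any profile every best response of a provider with $a_iP\le c_0$ is a single exclusion.*

The remaining results concern sequences of markets with $m$ fixed and $\bar a\to0$. "Eventually" means for all markets far enough along the sequence.

**Proposition 3.** *Take a sequence of equilibria with $\bar a\to0$ and $P\to\infty$, and label the largest platform 1. For each $\varepsilon>0$, eventually platform 1 carries every title, every title with $a_iP\le m-1-\varepsilon$ goes to exactly $m-1$ platforms, and every title with $a_iP\ge m-1+\varepsilon$ is exclusive. Moreover,*
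$$P=\frac{1+o(1)}{m-1}\sum_ia_i\,(m-|T_i|).\tag{8}$$

In a tipped market, then, contracts are sorted by the value of the title. The dividing value is asymptotically $m-1$ times the combined share of the small platforms.

### 4-3. The equilibrium analysis

The first main result says how many platforms can remain significant. Its proof, and that of Theorem 3, is in Appendix B.

**Theorem 2.** *Assume logit competition, $r=0$, $m\ge3$ and $\bar a\to0$. Let $2\le K\le m-1$.*

*(i) If $V-(m-K)\log(1/\bar a)\to+\infty$, the $K$-th largest market share tends to zero along every sequence of equilibria. For $K=2$, this means that the largest share tends to one.*

*(ii) If $V\to\infty$ and $V-(m-K)\log(1/\bar a)\to-\infty$, there is eventually an equilibrium in which $K$ platforms carry every title and each has a share tending to $1/K$.*

The intuition is as follows. Withholding a title of value $a$ from a platform with a small share $q$ raises industry profit by an amount of order $aq$. Withholding it from one of several equal leaders has almost no first-order effect, but it breaks their tie and yields a gain of order $a^2$. A weak platform therefore attracts exclusions only until its share falls to order $a$, which takes a quality deficit of about $\log(1/a)$. Once $m-2$ platforms have absorbed that much, providers must turn on one of the last two.

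The second main result concerns contractual form.

**Theorem 3.** *Assume logit competition, $r=0$, $m\ge3$ and $\bar a\to0$. The following hold eventually.*

*(i) If $\limsup\bar aV<m-1$, then in every equilibrium every title goes to exactly $m-1$ platforms.*

*(ii) If $\liminf\underline aV>(m-1)^2$, then in every equilibrium all titles are exclusive to the same platform.*

*(iii) If $\limsup\bar aV<(m-1)^2$, an equilibrium of single exclusions exists. When also $V\to\infty$, it can be chosen so that the largest share tends to one.*

*(iv) If $\liminf\underline aV>m-1$, it is an equilibrium for all titles to be exclusive to the same platform.*

The two constants differ because exclusivity reinforces itself. By (8), the leader's price is about $V/(m-1)$ under single exclusions and about $V$ under exclusive contracts. By Proposition 3, a higher price makes exclusivity more attractive.

For equal titles, $\bar aV=V^2/n$ and $\log(1/\bar a)=\log n-\log V$. The ranges in (iii) and (iv) overlap, so a subsequence argument gives existence throughout. Say that the market *tips* if the largest share tends to one.

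**Corollary 1.** *Assume logit competition, $r=0$, $m\ge3$, and $n$ equal titles with $V\to\infty$ and $V/n\to0$. An equilibrium eventually exists. For each $\varepsilon>0$, the following hold eventually.*

| Catalog value | Concentration | Contracts |
|---|---|---|
| $V\le(m-2-\varepsilon)\log n$ | some equilibria tip and some do not | single exclusions only |
| $(m-2+\varepsilon)\log n\le V\le\sqrt{(m-1-\varepsilon)n}$ | all equilibria tip | single exclusions only |
| $\sqrt{(m-1+\varepsilon)n}\le V\le(m-1-\varepsilon)\sqrt n$ | all equilibria tip | equilibria of both forms exist |
| $V\ge(m-1+\varepsilon)\sqrt n$ | all equilibria tip | exclusive contracts only |

## 5. Comparison across market structures

We keep the assumptions of Section 4.

### 5-1. Upstream monopoly and upstream competition

Suppose one provider sells the whole catalog as a single title. With two or more licensees, no platform has a share above $1/2$. Each profit is then at most one, and the fees total at most $m$. With one licensee, (4) shows that the licensee's profit tends to infinity with $V$, while its disagreement profit is at most one. Together with Theorem 3, this gives:

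**Proposition 4.** *Let $V\to\infty$. A monopolist selling the catalog as a bundle eventually sells it exclusively. If the catalog is divided among independent providers with $\limsup\bar aV<m-1$, then eventually equilibria exist and none contains an exclusive contract.*

Yoon (2025), comparing his model with Stennek's (2014), concludes that upstream competition makes exclusivity more likely. Proposition 4 shows that with three or more platforms, and a fixed bargaining rule, it can have the opposite effect.

### 5-2. Welfare analysis

If the largest platform carries every title, (4) gives $h=V-P+O(1)$ and $\Pi=P+O(1)$. This applies when $P$ is bounded, by Lemmas 2 and 3, and when $P\to\infty$, by Proposition 3. Using (8), we obtain:

**Proposition 5.** *Along a sequence of equilibria with $\bar a\to0$ and $V\to\infty$, total surplus is $V+O(1)$. The consumers' fraction $h/V$ tends to*

*(i) one, if the largest share stays bounded away from one;*

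*(ii) $(m-2)/(m-1)$, if the market tips and all contracts are single exclusions;*

*(iii) zero, if all titles are exclusive to one platform.*

Limiting market shares do not distinguish cases (ii) and (iii). Under single exclusions, however, each small platform carries a fraction of about $(m-2)/(m-1)$ of the catalog. This restrains the leader's price even though few consumers subscribe to the small platforms.

### 5-3. The platforms' net profits

Fees negotiated one at a time may add up to more than a platform earns, as Yoon (2025, footnote 11) notes for two providers. Since $f(x)\le x$, equation (5) shows that a disagreement over title $i$ lowers $\log\pi_j$ by at most $2a_i$. The fee is thus at most $2\lambda a_i\pi_j$. Hence no platform makes a loss at any profile if
$$\lambda\le\frac1{2V}.$$
The equilibria do not depend on $\lambda$, so all results of Sections 4 and 5 hold under this restriction.

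A restriction of this order is needed to avoid losses in the single-exclusion equilibria constructed in Appendix B for $V\to\infty$. In each of them, (7) shows that platform 2 pays fees of order $\lambda V\pi_2$. If platforms must break even, our large-catalog results therefore describe markets in which individual providers have little bargaining power.

## 6. Conclusion

We have asked whether the threat of replacement leads a provider to serve one platform or to leave one out. Under Hotelling competition with (3), it leaves out at most one. Under logit competition with small titles and no advertising, it leaves out exactly one until the catalog is very valuable. The concentration of content that Yoon finds in duopoly survives for large catalogs, but it arrives long before exclusive contracts do. In the second range of Corollary 1, every equilibrium tips and every equilibrium would remain one under a ban on exclusive contracts.

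The analysis has limitations. Title values are additive, whereas Yoon allows substitutes and complements. Consumers single-home, and the market is covered. The provider keeps the number of licenses fixed after a disagreement, and stronger threats could support wider exclusion. The logit thresholds are asymptotic and assume no advertising. For unequal titles we have proved existence only in the ranges stated in Theorems 2 and 3. Finally, a model in which platforms can refuse several contracts at once would constrain the fees and might move the thresholds.

## Appendix A: Best responses under logit competition

Constants in this appendix depend only on $m$. We write $e_k$ for the $k$-th unit vector.

**A-1. Four estimates.** Let $\gamma=fd'/d$. Direct calculation gives
$$f'(x)=\frac{1+2x}{(1+x+x^2)^2},\qquad \gamma(x)=\frac{1-2x^2-2x^3}{(1+x+x^2)^2}.$$
The functions $f$, $f(x)/x$, $f'$ and $\gamma$ are bounded on $(0,\infty)$. Put $\gamma_j=\gamma(\pi_j)$ and $\bar\gamma=\sum_j\omega_j\gamma_j$.

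(E1) By (5), the first derivatives of $\log\pi_j$, $\log f_j$, $\log d_j$ and $\log\omega_j$ are bounded on $\mathbb R^m$. A change of $O(a)$ in $v$ therefore multiplies $\pi_j,f_j,d_j,\omega_j$ and $P$ by $e^{O(a)}$. The second derivatives of $\Pi$ are also bounded.

(E2) We have $d_j=q_j/(1+\pi_j+\pi_j^2)$, and every platform but the largest has $\pi_j\le1$. Thus $1/(3P)\le D\le1$, and
$$\omega_k\le3Pf_k.$$
Keeping only the largest platform's term in $\Lambda-1=\sum_j\omega_j(p_j^2-1)$ gives $\Lambda-1\ge f(P-1)(1-P^{-2})$. Since $P\ge m/(m-1)$, we have $\Lambda\ge\Lambda_0$ for a constant $\Lambda_0>1$.

(E3) For $j\ne k$, (5) gives $\partial_k\omega_j=-\omega_j\omega_k(\gamma_j+\gamma_k-\bar\gamma)$. Hence, for distinct $j,k,l$,
$$\partial_k\varphi_{jl}=-\omega_kf_j\Big[f'(\pi_j)(1-\omega_j+\omega_l)+\omega_l(\gamma_l+\gamma_k-\bar\gamma)-\omega_j(\gamma_j+\gamma_k-\bar\gamma)\Big].$$
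The bracket is bounded. Licensing $k$ changes the fee of a licensee $j$ with replacement $l$ by $a^2$ times an average of $\partial_k\varphi_{jl}$.

(E4) Since $d(0)=0$ and $d'(0)=1$, there is $x_0>0$ with the following property. For every $\Lambda\ge\Lambda_0$, both $d(x)$ and $d(x)(\Lambda-(1+x)^2)$ increase on $(0,x_0]$, and the latter is at least a positive constant times $x$ there. Consequently, if $v_k\ge v_l$ and $\pi_k,\pi_l,a$ are small enough,
$$h(v+ae_k)\ge h(v+ae_l),\qquad \Pi(v+ae_k)\le\Pi(v+ae_l).\tag{9}$$
To see this, swap coordinates $k$ and $l$ of $v+ae_l$ if necessary so that coordinate $k$ is the larger. This does not change $h$ or $\Pi$. Then move to $v+ae_k$ in the direction $e_k-e_l$. Along the way $h$ changes at rate $\omega_k-\omega_l\ge0$, and $\Pi$ at rate $g_l-g_k\le0$.

**A-2. Proof of Lemma 3.** Let $a=a_i$. Since $P>1$, the value $a$ is small when $c_0$ is. Suppose $T$ excludes at least two platforms, and evaluate all quantities at $T$. By (E1), this changes $P$ by a bounded factor.

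Let $l$ be an excluded platform with the largest $\omega_l$, and let $k$ be another. First, name $l$ for every licensee $j$ whose replacement was $k$. By (5) and (E1), its fee changes by
$$\pi_j(T-j+k)-\pi_j(T-j+l)=af_j\big(\omega_le^{O(a)}-\omega_ke^{O(a)}\big)\ge-O(a^2\omega_k).$$
Next, license $k$ with replacement $l$. By (E3), each old fee changes by $O(a^2\omega_k)$. By (7), the new fee is at least $af_k(1-O(a))$.

By (E2), the total gain is at least $af_k(1-O(aP))$, which is positive for small $c_0$. So $T$ is not a best response, and Lemma 2 rules out $M$. ∎

**A-3. Payoffs in a tipped market.** Take any sequence of profiles with $\bar a\to0$ and $P\to\infty$, and label the largest platform 1. The other shares sum to $1/P$. Thus $d_j\sim q_j$ for $j\ge2$, while $d_1=O(P^{-2})$. It follows that $D\sim1/P$ and
$$\omega_1\to0,\quad f_1\to1,\quad f'(\pi_1)\to0,\quad \bar\gamma\to1;\qquad \gamma_j\to1,\quad \pi_j\sim f_j\sim\frac{\omega_j}P\quad(j\ge2).\tag{10}$$
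Below, $\omega$ and $P$ are evaluated at the given profile. By (E1), all error terms are uniform over providers and their deviations.

Let $a$ be the value of a provider's title. If $1\notin T$, then $U(T)=o(a)$ by (7) and (10).

Now let $1\in T\ne M$, and let $U(T,l)$ be the payoff when $l\notin T$ is the replacement for every licensee. A licensee's disagreement profit is decreasing in $h$. By (9), therefore, $U(T)=U(T,l)$ when $l$ is a strongest excluded platform. For any $l\notin T$, (7) and (10) give
$$U(T,l)=a\,(1+\omega_l+o(1)).\tag{11}$$
In particular, every best response eventually contains platform 1.

Let $k\ne l$ both be excluded. When $k$ is added, its fee is $a\omega_k(1-\omega_k+\omega_l+o(1))/P$. By (E3) and (10), the fee of platform 1 changes by $-a^2\omega_k(\omega_l+o(1))$, and every other fee changes by $o(a^2\omega_k)$. Hence
$$U(T+k,l)-U(T,l)=\frac{a\omega_k}{P}\Big[1-\omega_k+\omega_l+o(1)-aP\big(\omega_l+o(1)\big)\Big].\tag{12}$$

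Call the sequence *balanced* if $\omega_j\to1/(m-1)$ for all $j\ge2$.

**Lemma 4.** *Take a balanced sequence and $\varepsilon>0$. Eventually, every best response of a provider with $a_iP\le m-1-\varepsilon$ has the form $M-k$ with $k\ge2$, and the only best response of a provider with $a_iP\ge m-1+\varepsilon$ is $\{1\}$. If platform 1 carries every title, then (8) holds.*

*Proof.* Best responses contain 1 and differ from $M$. The bracket in (12) equals
$$1+o(1)-aP\Big(\frac1{m-1}+o(1)\Big).$$
In the first case it is positive, so a set excluding two or more platforms is improved by adding one. In the second case it is negative, so a set containing some $k\ge2$ is improved by deleting $k$ and keeping the same replacement.

For the last claim, (4) and (10) give
$$v_1-v_j=G(\pi_1)-G(\pi_j)=P+\log P+O(1)\qquad(j\ge2).$$
The left sides sum to $\sum_ia_i(m-|T_i|)$. ∎

**A-4. Proof of Proposition 3.** Platform 1 eventually carries every title by A-3. By Lemma 4, it suffices to show that the sequence is balanced.

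Pass to a subsequence on which each $\omega_j$ has a limit $\omega_j^*$. Let $\omega^*=\max_j\omega_j^*>0$, attained at some $j\ge2$. Suppose that $\omega_k^*<\omega^*$ for some $k\ge2$.

Consider any provider that excludes $k$. Let $T$ be its set and $l$ a strongest platform that it excludes. Comparing $T$ with $M-j$ in (11) gives $\omega_l=\omega^*+o(1)$, so eventually $l\ne k$. Adding $k$ is not profitable, so (12) gives
$$aP(\omega^*+o(1))\ge1+\omega^*-\omega_k^*+o(1).$$
If $j\in T$, deleting $j$ is not profitable either, so (12) applied to $T-j$ gives
$$aP(\omega^*+o(1))\le1+o(1).$$
These inequalities are incompatible. Eventually, then, every provider that excludes $k$ also excludes $j$. This implies $v_k\ge v_j$, and so $\omega_k\ge\omega_j$ by (E4), a contradiction. Thus $\omega_2^*=\dots=\omega_m^*=1/(m-1)$. ∎

## Appendix B: The equilibrium characterization under logit competition

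Constants in this appendix may depend on the sequence. Let $z_j=V-v_j$ be the value withheld from platform $j$.

**B-1. Proof of Theorem 2(i).** Suppose the $K$-th largest share does not tend to zero. Pass to a subsequence on which all shares converge and the set $A$ of platforms with positive limits has $|A|\ge K\ge2$. Let $B=M\setminus A$.

Then $P$ is bounded. By Lemmas 2 and 3, eventually all contracts are single exclusions and the largest platform carries every title. Therefore
$$V=\sum_jz_j,\qquad z_j=G(P-1)-G(\pi_j)=\log(1/\pi_j)+O(1).$$
Let $\xi=\min_j\pi_j$. If $\xi/\bar a$ is bounded away from zero, then $V\le|B|\log(1/\bar a)+O(1)$, contrary to the hypothesis. We may thus assume $\xi=o(\bar a)$, and we derive a contradiction in three steps.

*Step 1: the platforms in $A$ have a common limiting price.* A weakest platform $k$ lies in $B$ and has $z_k>0$. Some provider, with value $a$, therefore excludes it. By Lemma 1, $\Pi(v+ae_k-ae_j)\le\Pi(v)$ for all $j\ne k$. Since $g_k=O(\xi)$ within distance $O(a)$ of $v$,
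$$\Pi(v-ae_j)-\Pi(v)\le O(a\xi)\qquad(j\ne k).\tag{13}$$

For $j\in B$, the left side is at least a positive constant times $a\pi_j$, by (E1) and (E4). Hence $\pi_j=O(\xi)$ and $g_j=O(\xi)$ for all $j\in B$.

For $j\in A$, the left side is $ag_j+O(a^2)$, so $\limsup g_j\le0$. As $\sum_jg_j=0$, every $g_j$ tends to zero. By (6), the prices in $A$ have a common limit, and so $\omega_j\to1/|A|$ for $j\in A$.

*Step 2: $|g_j|=O(\xi)$ for all $j$.* Differentiate
$$\partial_j\Pi=d_j\sum_u\omega_u(p_j^2-p_u^2).$$
If $j\in B$, all its derivatives tend to zero by (E1), because $d_j\to0$. If $j\in A$, the terms in which $d_j$ or $\omega_u$ is differentiated tend to zero by (E1), because $\omega_u(p_j^2-p_u^2)\to0$ for every $u$. Applying (5) to the remaining terms, we get
$$\partial_l\partial_j\Pi\to\begin{cases}H\,(\mathbf 1_{j=l}-1/|A|),&j,l\in A,\\0,&\text{otherwise,}\end{cases}\tag{14}$$
where $H>0$ is the common limit of $2d_jp_jf_j$ on $A$. The convergence is uniform within distance $O(\bar a)$ of $v$.

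Since $|A|\ge2$, the function $\Pi$ is eventually convex in $v_j$ on this neighborhood for each $j\in A$. The left side of (13) is then at least $ag_j$, so $g_j\le O(\xi)$. Using $\sum_jg_j=0$ again proves the claim.

*Step 3: the largest provider deviates.* Let a provider with value $\bar a$ exclude $l$, and choose $j\in A$ with $j\ne l$. By (14), the second derivative of $\Pi$ in the direction $e_l-e_j$ tends to $2H$ if $l\in A$ and to $H(1-1/|A|)$ if $l\in B$. Both limits are at least $H/2$. Excluding $j$ instead of $l$ therefore gains at least
$$\bar a(g_j-g_l)+\bar a^2\big(H/4+o(1)\big).$$
By Step 2 and $\xi=o(\bar a)$, this is eventually positive, a contradiction. ∎

**B-2. A family of profiles.** Let $V\to\infty$, $1\le K\le m-1$, and $B=\{K+1,\dots,m\}$. Among the profiles in which each provider excludes exactly one platform and that platform lies in $B$, choose one that minimizes $\sum_kz_k^2$. Call it the *$K$-profile*.

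If a provider with value $a$ excludes $k$, minimality gives
$$z_k-a\le z_l\qquad\text{for all }l\in B.\tag{15}$$
Hence $z_k=V/(m-K)+O(\bar a)$ for $k\in B$. By (4), $\pi_k\to0$ for $k\in B$, and each of the first $K$ shares tends to $1/K$.

Eventually, no provider gains by moving its exclusion from $k$ to another $l\in B$. Indeed, when its title is withheld from both, (15) says that $k$ has the weakly higher quality. By (9), industry profit is weakly higher if the title goes to $l$, and Lemma 1 applies.

**B-3. Proof of Theorem 2(ii).** Take the $K$-profile with $K\ge2$. Then $P\le2$, so by Lemma 3 best responses are eventually single exclusions. By B-2, it remains to consider moving an exclusion from $k\in B$ to some $j\le K$. The gain is $a(g_j-g_k)+O(a^2)$.

We have $g_j\le0$ by (6). By (E4), $g_k$ is at least a positive constant times $\pi_k$. By (4), $\pi_k$ is of order $e^{-V/(m-K)}$, so the hypothesis gives $\pi_k/\bar a\to\infty$. The gain is therefore eventually negative for every provider. ∎

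**B-4. Proof of Theorem 3.** To prove that a statement holds eventually, it suffices to show that every subsequence has a further subsequence on which it holds. We may thus assume that $P$ in (i), and $V$ in (iii), is either bounded or tends to infinity.

(i) Take a sequence of equilibria. If $P$ is bounded, Lemma 3 applies. If $P\to\infty$, then (8) gives $P\le(1+o(1))V$. Thus $\limsup\bar aP<m-1$, and Proposition 3 applies.

(ii) Eventually $V\ge1/\bar a$, so Theorem 2(i) with $K=2$ gives $P\to\infty$ along any sequence of equilibria. Every provider excludes some platform by Lemma 2, so (8) gives $P\ge(1+o(1))V/(m-1)$. Thus $\liminf\underline aP>m-1$, and Proposition 3 applies.

(iii) If $V$ is bounded, then by (4) $P$ is bounded over all profiles. By Lemmas 1 and 3, a profile that maximizes $\Pi$ among the profiles of single exclusions is eventually an equilibrium.

If $V\to\infty$, take the $1$-profile. It has $P\to\infty$, and it is balanced because the qualities of platforms $2,\dots,m$ differ by at most $\bar a$. Lemma 4 gives $P\sim V/(m-1)$, so $\limsup\bar aP<m-1$. By the same lemma, all best responses eventually have the form $M-k$ with $k\ge2$. By B-2, each provider's choice is optimal among these.

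(iv) The hypothesis implies $V\to\infty$. The profile with $T_i=\{1\}$ for all $i$ has $P\to\infty$ and is balanced by symmetry. Lemma 4 gives $P\sim V$, so $\liminf\underline aP>m-1$. By the same lemma, $\{1\}$ is eventually every provider's best response. ∎
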